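\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Least squares estimation on general observation sets]
{An Isoperimetric Lower Bound and Sharp Berry--Ess\'een Rates for Least
Squares Estimation of Rough Fractional Ornstein--Uhlenbeck Processes on
General Observation Sets}
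\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Hurst parameter $H\in(0,\frac12)$, Chen and Gu proved a Berry--Ess\'een
bound of order $T^{-1/2}$ for the least squares estimator of the drift of a
fractional Ornstein--Uhlenbeck process observed on $[0,T]$. For $H>\frac14$
this replaced an earlier bound of order $T^{2H-1}$. We determine how far the
improvement extends when $[0,T]$ is replaced by a set $E$ of measure $T$ and
finite fractional perimeter $P(E)$. First, for the stationary process,
intervals are the only minimizers of the variance of the stochastic integral
in the estimator, and the excess variance is comparable to the excess
perimeter. Second, for large $T$ the Kolmogorov distance to the normal law has
exact order $\min\{1,\,T^{-1/2}+P(E)/T\}$, uniformly in $E$. This holds for
the stationary process, and for the process started at zero if $E$ contains an
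initial interval of logarithmic length. In both settings, the rate $T^{-1/2}$
holds for the dilations of every fixed admissible set if and only if
$H\le\frac14$, and for $H>\frac14$ the earlier exponent $2H-1$ is optimal. If
the normalizing variance may be chosen freely, the threshold moves to
$\frac38$ and the optimal exponent above it is $4H-2$.
\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper $H\in(0,\frac12)$. The letters $c,C$ denote positive
constants that depend only on $H$, and $a\asymp b$ means $cb\le a\le Cb$. We
have two goals. The first is a lower bound, over all observation sets of a
given measure, for the norm that governs least squares estimation of a
fractional Ornstein--Uhlenbeck process. The second is to find the exact
Berry--Ess\'een rate on each observation set.

Let $B^H$ be a two-sided fractional Brownian motion, $\Hb$ its Hilbert space
and $I_2$ the double Wiener--It\^o integral. Consider
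\[
 \mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}B^H_t,\qquad \theta>0 .
\]
When $X_0=0$, the least squares estimator of \cite{HN,HNZ} is
\begin{equation}\label{lse}
 \hat\theta_T=\theta-\frac{\int_0^TX_t\dif B^H_t}{\int_0^TX_t^2\dif t}
 =\theta-\frac{\frac12I_2(f_T)}{\int_0^TX_t^2\dif t},
 \qquad f_T(t,s)=e^{-\theta|t-s|}\1_{[0,T]^2}(t,s).
\end{equation}
The stochastic integral is of divergence type. As in the works cited below, we
study the law of \eqref{lse} and do not claim that it can be computed without
knowing $\theta$. Put
\[
 \mu=H\Gamma(2H),\qquad
 \sigma_H^2=4H-1+\frac{2\Gamma(2-4H)\Gamma(4H)}{\Gamma(2H)\Gamma(1-2H)} .
\]

Hu, Nualart and Zhou \cite{HNZ} showed that $\sqrt T(\hat\theta_T-\theta)$
converges in law to $N(0,\theta\sigma_H^2)$. Chen and Li \cite{CL21} bounded
the Kolmogorov distance by a multiple of $T^{-1/2}$ for $H\le\frac14$ and of
$T^{2H-1}$ for $H>\frac14$. Chen and Gu \cite{CG} removed the transition at
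$\frac14$ and obtained $T^{-1/2}$ for all $H<\frac12$. Their main step, stated
for $\theta=1$, is
\begin{equation}\label{CG}
 \|f_T\|^2_{\Hb^{\otimes2}}=2\mu^2\sigma_H^2T+O(1).
\end{equation}
They derive it from an inner product formula for functions of bounded
variation, in which the strip $|t-s|\le1$ is treated separately and each jump
contributes a Dirac mass. The upper bound has since been extended to other
Gaussian noises \cite{BBE,CL23}, and there are recent bounds for high
frequency data and for Vasicek type models \cite{EC,Dou}. As for sharpness,
Kim and Park \cite{KP} obtained the optimal rate for $H=\frac12$, and Tudor
and Yoshida \cite{TY} obtained an Edgeworth expansion of the moment estimator
for $\frac12<H<\frac34$. In these works the process is observed on an interval
or on a regular grid.

The role of the jumps in \cite{CG} suggests two questions. Can another
observation set of the same measure do better than an interval? And how much
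of the improvement over \cite{CL21} survives when the indicator of the
observation set belongs to $\Hb$ but is not of bounded variation?

A \emph{window} is a measurable set $E\subset\R$ with $T:=|E|\in(0,\infty)$.
Define
\[
 F_E(t,s)=e^{-\theta|t-s|}\1_E(t\vee s),\qquad f_E=F_E\1_{[0,\infty)^2}.
\]
These kernels are additive in $E$, and $f_{[0,T]}=f_T$. The estimator on $E$ is
\[
 \hat\theta_E=\theta-\frac{\int_EX_t\dif B^H_t}{\int_EX_t^2\dif t},
\]
where $\int_EX\dif B^H$ means $\frac12I_2(F_E)$ for the stationary solution
and $\frac12I_2(f_E)$ for the solution with $X_0=0$. By self-similarity,
$\hat\theta_E/\theta$ has the law of the estimator with drift $1$ on the window
$\theta E$. \emph{We therefore take $\theta=1$ from now on.}

The relevant geometric quantities are
\begin{gather*}
 p_k(E)=\int_k^{k+1}\!\!\int_0^1|\1_E(t+h)-\1_E(t)|\,h^{2H-2}\dif h\dif t,\\
 P(E)=\sum_{k\in\mathbb Z}p_k(E),\qquad S(E)=\sum_{k\in\mathbb Z}p_k(E)^2 .
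\end{gather*}
Thus $P(E)$ is the integral of $|t-s|^{2H-2}$ over the part of $E\times E^c$
inside the strip $|t-s|\le1$. It is a fractional perimeter, and it is finite
exactly when $\1_E\in\Hb$. The quantity $S(E)\le P(E)^2$ measures how
concentrated this perimeter is.

Our first theorem concerns the stationary process.

\begin{theorem}\label{iso}
Let $E$ be a window and $I=[0,T]$. Then $F_E\in\Hb^{\otimes2}$ if and only if
$P(E)<\infty$. In that case
\begin{align}
 \|F_E\|^2_{\Hb^{\otimes2}}-2\mu^2\sigma_H^2T&\asymp P(E),\label{iso1}\\
 \|F_E\|^2_{\Hb^{\otimes2}}-\|F_I\|^2_{\Hb^{\otimes2}}&\asymp P(E)-P(I).
 \label{iso2}
\end{align}
Both sides of \eqref{iso2} are nonnegative. They vanish if and only if $E$ is
an interval up to a null set.
\end{theorem}

\begin{remark}
The left side of \eqref{iso1} is a nonlocal perimeter whose kernel is positive
at short range and \emph{negative} at long range. Riesz's rearrangement
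inequality therefore does not apply. Positive definiteness does not give the
theorem either: for $H>\frac14$ the same quadratic form is negative on some
smooth weights (Remark~\ref{smooth}). Competing interactions of this kind can
favour periodic patterns \cite{GLL,GR}. Theorem~\ref{iso} shows that here this
happens for no $H<\frac12$ and no $T$. For $H=\frac12$, It\^o's isometry shows
that the norm depends only on $T$.
\end{remark}

For the Berry--Ess\'een problem we allow both initial conditions:
\begin{itemize}
\item[] \textbf{Case I.} $X$ is stationary.
\item[] \textbf{Case II.} $X_0=0$ and $[0,\log T]\subset E\subset[0,\infty)$.
\end{itemize}
Case II contains the setting of \cite{CG}. Let $\Phi$ and $\phi$ be the
standard normal distribution function and density. For $v>0$ put
\begin{gather*}
 d_v(E)=\sup_{z\in\R}\Big|\PP\big(\sqrt{T/v}\,(\hat\theta_E-1)\le z\big)
 -\Phi(z)\Big|,\\
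 d(E)=d_{\sigma_H^2}(E),\qquad d^*(E)=\inf_{v>0}d_v(E).
\end{gather*}

\begin{theorem}\label{BE}
There is $T_0=T_0(H)$ such that, in Cases I and II, the following holds for
every window with $T\ge T_0$ and $P(E)<\infty$.
\begin{enumerate}
\item With the usual normalization,
\begin{equation}\label{BE1}
 d(E)\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac{P(E)}T\Big\}.
\end{equation}
\item Suppose that $P(E)\le T$, and let
$v_E=\|F_E\|^2_{\Hb^{\otimes2}}/(2\mu^2T)$. Then for all $v>0$,
\begin{equation}\label{BE2}
 d_v(E)\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac{S(E)}{T^2}
 +\Big|\frac{v_E}v-1\Big|\Big\}.
\end{equation}
In particular, $d^*(E)\asymp T^{-1/2}+S(E)/T^2$.
\end{enumerate}
\end{theorem}

So the rate of \cite{CG} is exact on $[0,T]$, and none of these windows gives
a faster one. It is attained precisely when $P(E)=O(\sqrt T)$. For example, if
$E$ consists of $n+1$ intervals of length at least $1$ separated by gaps of
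length $\ell\le1$, then $P(E)\asymp1+n\ell^{2H}$.

Next we fix the shape of the window and let its size grow.

\begin{theorem}\label{dil}
Let $\Omega$ be a window with $|\Omega|=1$ and $P(\Omega)<\infty$. If $X_0=0$,
assume also that $[0,a]\subset\Omega\subset[0,\infty)$ for some $a>0$. As
$T\to\infty$, the following holds.
\begin{enumerate}
\item If $H\le\frac14$, then $d(T\Omega)\asymp T^{-1/2}$. If $H>\frac14$, then
$d(T\Omega)=o(T^{2H-1})$, and
\[
 d(T\Omega)=O(T^{-1/2})\iff
 |\Omega\,\triangle\,(\Omega+h)|=O(\sqrt h)\ \text{ as }h\downarrow0 .
\]
\item If $H\le\frac38$, then $d^*(T\Omega)\asymp T^{-1/2}$. If $H>\frac38$,
then $d^*(T\Omega)=o(T^{4H-2})$.
\item For every positive function $\varepsilon(T)\to0$ there is a compact set
$\Omega$ satisfying all the above assumptions such that, for all large $T$,
\[
 d(T\Omega)\ge\varepsilon(T)\,T^{2H-1},\qquad
 d^*(T\Omega)\ge\varepsilon(T)\,T^{4H-2}.
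\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The transition at $H=\frac14$ and the exponent $2H-1$ of \cite{CL21} are
absent for intervals, by \cite{CG}. Theorem~\ref{dil} shows that they describe
the worst case over all admissible shapes. It also shows that bounded variation
can be weakened to $\frac12$-H\"older continuity of $\1_\Omega$ in $L^1$, and
no further when $H>\frac14$. For $H\le\frac38$ the loss is repaired by changing
the variance. For $H>\frac38$ there are shapes for which no choice of variance
repairs it.
\item The exact minimality in Theorem~\ref{iso} is proved only for the
stationary process. When $X_0=0$ we do not treat windows with gaps in
$[0,\log T]$.
\item Several tools are borrowed. Subadditivity of
$h\mapsto|E\triangle(E+h)|$ is classical. The closest result to
Theorem~\ref{iso} that we know is \cite[Proposition 3.5]{GR}, where a
repulsive nonlocal term is controlled by the classical perimeter. That the
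third and fourth cumulants decide the rate on a Wiener chaos is the principle
of \cite{NP15}. Lemma~\ref{four} follows the method of the Birman--Solomyak
bounds, see \cite[Chapter 4]{Sim}, and Lemma~\ref{edge} is a standard
characteristic function argument.
\end{enumerate}
\end{remark}

Section~\ref{prelim} contains preliminaries and two formulas for the norm. The
theorems are proved in Section~\ref{proofs}. The appendix,
Section~\ref{appendix}, contains the analysis of the sign-changing kernel and
the cumulant estimates.

\section{Preliminaries and formulas for the norm in
\texorpdfstring{$\Hb^{\otimes2}$}{the tensor space}}\label{prelim}

\subsection{Preliminaries}

We write
\[
 \beta=2H,\qquad \tau=\tfrac{1+\beta}2,\qquad
 \hat y(\xi)=\int e^{-it\xi}y(t)\dif t,\qquad \Delta_hy=y(\cdot+h)-y .
\]
By \cite{PT},
\[
 \langle\varphi,\psi\rangle_\Hb=\frac{c_H}{2\pi}\int\hat\varphi(\xi)
 \overline{\hat\psi(\xi)}\,|\xi|^{1-\beta}\dif\xi,\qquad c_H=2\mu\sin(\pi H).
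\]
Through the Fourier transform we identify $\Hb$ and $\Hb^{\otimes2}$ with the
Hermitian functions in the corresponding weighted $L^2$ spaces.

A symmetric $K\in\Hb^{\otimes2}$ is a self-adjoint Hilbert--Schmidt operator
on $\Hb$. We denote its Schatten norms by $\|K\|_{(p)}$, so that
$\|K\|_{(2)}=\|K\|_{\Hb^{\otimes2}}$ and $\|K\|_{(\infty)}$ is the operator
norm. The second, third and fourth cumulants of $I_2(K)$ are
\[
 2\|K\|_{(2)}^2,\qquad 8\tr K^3,\qquad 48\|K\|_{(4)}^4 ,
\]
see \cite[Section 2.7]{NP}. By hypercontractivity and the Paley--Zygmund
inequality, a tight sequence in the second chaos is bounded in every $L^p$.
Convergence in law therefore implies convergence of all moments there.

Let $W^\lambda$ be the Sobolev space with squared norm
$\frac1{2\pi}\int|\hat y|^2(1+\xi^2)^\lambda\dif\xi$. We use three standard
facts.
\begin{enumerate}
\item[(W1)] $\|y\|^2_{W^{1-\tau}}\asymp\|y\|_{L^2}^2
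+\int_0^1\|\Delta_hy\|_{L^2}^2h^{\beta-2}\dif h$. In particular
$\|\1_E\|^2_{W^{1-\tau}}\asymp T+P(E)$.
\item[(W2)] $\|y\tilde y\|_{W^\tau}\le C\|y\|_{W^\tau}\|\tilde y\|_{W^\tau}$,
because $\tau>\frac12$.
\item[(W3)] Let $\zeta\in C_c^\infty$, $\zeta_k=\zeta(\cdot-k)$ and
$|\lambda|\le1$. The maps $y\mapsto(\zeta_ky)_k$ and
$(y_k)_k\mapsto\sum_k\zeta_ky_k$ are bounded between $W^\lambda$ and
$\ell^2(\mathbb Z;W^\lambda)$. In particular
$\|\sum y_k\|^2_{W^\lambda}\le C\sum\|y_k\|^2_{W^\lambda}$ if each $y_k$ is
supported in $[k-3,k+3]$.
\end{enumerate}
Fact (W3) is Leibniz's rule for $\lambda=0,1$. The other cases follow by
interpolation and duality.

Let $e_u(t)=e^{t-u}\1_{\{t\le u\}}$. The stationary solution is $B^H(e_u)$,
and the solution started at zero is $B^H(e_u-e^{-u}e_0)$. The stationary
covariance $r(t)=\langle e_t,e_0\rangle_\Hb$ satisfies
\[
 r(0)=\mu,\qquad \hat r(\xi)=\frac{c_H|\xi|^{1-\beta}}{1+\xi^2}.
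\]
Put $\rho=r^2$, so that $\hat\rho=\hat r*\hat r/2\pi$. Then
\begin{equation}\label{rho}
 \hat\rho(\xi)\asymp(1+\xi^2)^{-\tau},\qquad
 2\hat\rho(0)=\frac{c_H^2}\pi\,\Gamma(\tfrac32-\beta)\Gamma(\tfrac12+\beta)
 =\mu^2\sigma_H^2 .
\end{equation}
The upper bound follows from $\hat r\le C(1+\xi^2)^{-\tau}$. For the lower
bound, restrict the convolution integral to $[1,2]$. The value at zero is a
beta integral, and the last equality is the reflection formula.

For real $m\in L^1$ define $\A(m)=\int m(u)\,e_u\otimes e_u\dif u$. Then
\begin{equation}\label{A}
 \widehat{\A(m)}(\xi_1,\xi_2)=\frac{\hat m(\xi_1+\xi_2)}{(1-i\xi_1)(1-i\xi_2)},
 \qquad
 \|\A(m)\|_{(2)}^2=\frac1{2\pi}\int|\hat m|^2\hat\rho\asymp\|m\|^2_{W^{-\tau}} .
\end{equation}
Hence $\A$ and \eqref{A} extend to $m\in W^{-\tau}$.

For $\varphi\in\Hb$ let $y_\varphi(u)=\langle\varphi,e_u\rangle_\Hb$. Then
$\hat y_\varphi=c_H|\xi|^{1-\beta}\hat\varphi/(1+i\xi)$, so
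$\|\varphi\|_\Hb^2=\frac1{2\pi}\int|\hat y_\varphi|^2/\hat r$. Together with
(W2) and density, this gives
\begin{equation}\label{form}
 \|y_\varphi\|_{W^\tau}\le C\|\varphi\|_\Hb,\qquad
 \langle\A(m)\varphi,\psi\rangle_\Hb=\langle m,y_\varphi y_\psi\rangle .
\end{equation}
Conversely, $1/\hat r\le C((1+\xi^2)^\tau+\xi^{-2})$. So if $y\in W^\tau$ has
a primitive $y^{(-1)}\in L^2$, then $y=y_\varphi$ for a unique
$\varphi\in\Hb$, and
\begin{equation}\label{conv}
 \|\varphi\|_\Hb\le C\big(\|y\|_{W^\tau}+\|y^{(-1)}\|_{L^2}\big).
\end{equation}

\subsection{Two formulas for the norm}

For $h>0$ let
\[
 J(h)=\tfrac14\rho''(h)-\rho(h).
\]
Lemma~\ref{cov} shows that
\begin{equation}\label{Jbound}
 |J(h)|\le C\min\{h^{\beta-2},h^{2\beta-4}\}.
\end{equation}

\begin{proposition}\label{norm}
Let $w\in L^1\cap L^2$ be real and $F_w(t,s)=e^{-|t-s|}w(t\vee s)$. Then
$F_w\in\Hb^{\otimes2}$ if and only if $w\in W^{1-\tau}$. In that case
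$F_w=2\A(w-\frac12w')$ and
\begin{equation}\label{normf}
 \|F_w\|^2_{\Hb^{\otimes2}}=2\mu^2\sigma_H^2\|w\|_{L^2}^2
 +4\int_0^\infty J(h)\|\Delta_hw\|_{L^2}^2\dif h .
\end{equation}
\end{proposition}

\begin{proof}
Integrating separately over $s<t$ and $t<s$ gives
\[
 \hat F_w(\xi_1,\xi_2)=\hat w(\xi_1+\xi_2)
 \frac{2-i(\xi_1+\xi_2)}{(1-i\xi_1)(1-i\xi_2)}.
\]
Hence $\|F_w\|^2_{\Hb^{\otimes2}}=\frac1{2\pi}\int|\hat w|^2(4+\xi^2)\hat\rho$,
whether finite or not. The first two claims follow from \eqref{rho} and
\eqref{A}. Two integrations by parts, whose boundary terms vanish by
Lemma~\ref{cov}, give
$2\int_0^\infty(1-\cos h\xi)\rho''(h)\dif h=\xi^2\hat\rho(\xi)$. Therefore
\[
 (4+\xi^2)\hat\rho(\xi)=4\hat\rho(0)+8\int_0^\infty(1-\cos h\xi)J(h)\dif h .
\]
Since $\|\Delta_hw\|_{L^2}^2=\frac1\pi\int|\hat w|^2(1-\cos h\xi)\dif\xi$, we
obtain \eqref{normf}. Fubini's theorem applies by \eqref{Jbound} and (W1).
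\end{proof}

\begin{remark}\label{smooth}
Let $H>\frac14$ and $0\ne w\in C_c^\infty$. By Lemma~\ref{cov} and dominated
convergence, the integral in \eqref{normf} for the weight $w(\cdot/T)$ is
asymptotic, as $T\to\infty$, to
\[
 -H^2(1-\beta)^2\,T^{2\beta-2}\int_0^\infty x^{2\beta-4}
 \|\Delta_xw\|^2_{L^2}\dif x<0 .
\]
So the positivity in \eqref{iso1} does not extend from sets to general weights.
\end{remark}

The second formula uses the fact that $E$ is a set. Define
\begin{gather*}
 D_E(h)=|E\,\triangle\,(E+h)|=\|\Delta_h\1_E\|_{L^2}^2,\qquad
 \Theta_E(a)=\frac1{a^2}\int_0^aD_E,\\
 \Psi_E(a)=-\Theta_E'(a)=\frac2{a^3}\int_0^aD_E-\frac{D_E(a)}{a^2}.
\end{gather*}
The function $D_E$ is continuous and bounded by $2T$, so
$\Theta_E(h)=\int_h^\infty\Psi_E$.

\begin{proposition}\label{psi}
Let $E$ be a window and $I=[0,T]$.
\begin{enumerate}
\item We have $\Psi_E\ge\Psi_I\ge0$ on $(0,\infty)$. Moreover $\Psi_E\equiv\Psi_I$
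if and only if $E$ is an interval up to a null set.
\item Let $P(E)<\infty$, and let $L$ be a measurable function satisfying the
bound \eqref{Jbound}. Then
\[
 \int_0^\infty L\,D_E=\int_0^\infty M_L\,\Psi_E,\qquad\text{where}\quad
 M_L(a)=2\int_0^ahL(h)\dif h-a^2L(a).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The triangle inequality in $L^1$ gives $D_E(a)\le D_E(h)+D_E(a-h)$.
Integrating over $h\in[0,a]$, we get
\begin{equation}\label{sub}
 aD_E(a)\le2\int_0^aD_E,
\end{equation}
that is, $\Psi_E\ge0$. Since $D_I(h)=2(h\wedge T)$, we have $\Psi_I=0$ on
$(0,T]$.

Now let $a>T$. We have $D_E(h)=2T-2|E\cap(E+h)|$ and
$\int_0^\infty|E\cap(E+h)|\dif h=T^2/2$. Hence $D_E(a)\le2T$ and
$\int_0^aD_E\ge2Ta-T^2$. Both are equalities for $I$, so
$\Psi_E(a)\ge\Psi_I(a)$.

If $\Psi_E\equiv\Psi_I$, then $\Theta_E\equiv\Theta_I$ and $D_E\equiv D_I$. So
$|E\cap(E+h)|=0$ for $h\ge T$, and almost every pair of points of $E$ is at
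distance at most $T$. As $|E|=T$, the set $E$ is an interval up to a null set.
The converse is clear.

(2) We have $D_E(h)=2h\int_h^\infty\Psi_E-h^2\Psi_E(h)$. Multiply by $L(h)$,
integrate, and exchange the integrals. This is allowed because
$2\int_0^ah|L|+a^2|L(a)|\le C(a\wedge1)^\beta$ and, by Tonelli's theorem,
\[
 \int_0^\infty(a\wedge1)^\beta\Psi_E(a)\dif a
 =\beta\int_0^1h^{\beta-3}\int_0^hD_E(x)\dif x\dif h
 \le\frac\beta{2-\beta}P(E). \qedhere
\]
\end{proof}

\section{Proofs of the main theorems}\label{proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{iso}}]
The first assertion follows from Proposition~\ref{norm} and (W1). Let
$J_0(h)=h^{\beta-2}\1_{\{h\le1\}}$. Propositions~\ref{norm} and~\ref{psi} give
\[
 \|F_E\|^2_{\Hb^{\otimes2}}-2\mu^2\sigma_H^2T=4\int_0^\infty M_J\Psi_E,
 \qquad P(E)=\int_0^\infty M_{J_0}\Psi_E .
\]
The function $M_{J_0}(a)$ equals $(2/\beta-1)a^\beta$ for $a\le1$ and
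$2/\beta$ for $a>1$. By Lemma~\ref{key}, $M_J(a)\asymp(a\wedge1)^\beta$ on all
of $(0,\infty)$, although $J$ changes sign. Thus $M_J\asymp M_{J_0}>0$.
Integrating this comparison against the nonnegative continuous functions
$\Psi_E$ and $\Psi_E-\Psi_I$ gives \eqref{iso1} and \eqref{iso2}. The equality
case follows from Proposition~\ref{psi}(1).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{BE}}]
Write $w=\1_E$, $m=w-\frac12w'$, $P=P(E)$ and $S=S(E)$. We take $T$ large. All
constants implied by $O(\cdot)$ in this proof depend only on $H$.

\smallskip
\textbf{Step 1. A common form for the two cases.}
We have
\[
 \hat\theta_E-1=-\frac{I_2(A)}{q+I_2(G)},\qquad
 q+I_2(G)=\int_EX_t^2\dif t>0\quad\text{a.s.}
\]
In Case I, $A=\A(m)$, $G=\A(w)$ and $q=\mu T$. We claim that in both cases
$R=A-\A(m)$ has rank at most two, and
\begin{equation}\label{pert}
 \|R\|_{(2)}\le C\big(1+\sqrt P/T\big),\qquad
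 \|G-\A(w)\|_{(2)}+|q-\mu T|\le C .
\end{equation}
In Case II, replacing $e_u$ by $e_u-e^{-u}e_0$ changes $e_u\otimes e_u$ and
$\|e_u\|_\Hb^2$ by $O(e^{-u})$. This gives the second bound. For the first,
\[
 -2R=F_E-f_E=e_0\otimes\ell+\ell\otimes e_0,\qquad \ell(t)=e^{-t}w(t).
\]
Since $\Delta_h\ell(t)=e^{-t}\Delta_hw(t)+e^{-t}(e^{-h}-1)w(t+h)$, fact (W1)
gives
\[
 \|\ell\|_\Hb^2\le C\|\ell\|^2_{W^{1-\tau}}\le C\Big(1+\sum_ke^{-2k}p_k\Big).
\]
Here $p_{-1}=1/\beta$, and $p_k=0$ for $k\le-2$ and for $0\le k\le\log T-2$.
This proves \eqref{pert}.

By \eqref{form} and \eqref{A}, $\|\A(w)\|_{(\infty)}\le C$ and
$\|\A(w)\|^2_{(2)}\le CT$. Hence
\begin{equation}\label{G}
 \|G\|_{(\infty)}\le C,\qquad \|G\|_{(4)}\le CT^{1/4},\qquad
 \|G\|_{(2)}\le CT^{1/2}.
\end{equation}
In particular $(\mu T)^{-1}\int_EX_t^2\dif t\to1$ in $L^2$ as $T\to\infty$,
uniformly in $E$.

\smallskip
\textbf{Step 2. Cumulants.}
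In Steps 2--4 we assume $P\le T$. Put
\[
 \eta=T^{-1/2}+S/T^2\le2,\qquad V=2\|\A(m)\|_{(2)}^2=\mu^2Tv_E,\qquad
 Z=\sqrt{T/v_E}\,(\hat\theta_E-1).
\]
By Theorem~\ref{iso}, $V\asymp T$. Clearing the denominator gives
\begin{equation}\label{event}
 \{Z\le z\}=\Big\{I_2(K_z)\le\frac{zq}{\mu T}\Big\},\qquad
 K_z=-\frac A{\sqrt V}-\frac{zG}{\mu T}.
\end{equation}
Let $K_*=-\A(m)/\sqrt V$, and define
\[
 \alpha=\frac{2\|\A(w)\|_{(2)}^2}{\mu T\sqrt V},\qquad
 \gamma_3=8\tr K_0^3,\qquad \gamma_4=48\|K_*\|_{(4)}^4 .
\]
We claim that
\begin{equation}\label{sizes}
 \alpha\asymp T^{-1/2},\qquad \gamma_3=O(T^{-1/2}),\qquad
 T^{-1/2}+\gamma_4\asymp\eta .
\end{equation}
Since $\|w\|^2_{W^{1-\tau}}\le CT$, Chebyshev's inequality shows that at least
half of $\int|\hat w|^2=2\pi T$ comes from $|\xi|\le C$. So
$\|\A(w)\|_{(2)}^2\asymp T$ by \eqref{A}, which is the first claim. The second
follows from Lemma~\ref{three}, from $\|K_0-K_*\|_{(2)}\le CT^{-1/2}$, and
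from the inequality
\begin{equation}\label{trace}
 |\tr K^3-\tr\tilde K^3|\le\|K-\tilde K\|_{(\infty)}
 \big(\|K\|_{(2)}+\|\tilde K\|_{(2)}\big)^2 .
\end{equation}
The third follows from Lemma~\ref{four}.

Now let $|z|\le T^{1/4}$. As $R$ has rank at most two, Lemma~\ref{four} gives
\[
 |\langle\A(m),R\rangle|\le C\|\A(m)\|_{(\infty)}\le C(T+S)^{1/4}
 \le CT^{1/2}\eta^{1/4}.
\]
Also $\langle\A(w'),\A(w)\rangle=0$, because $\xi|\hat w|^2\hat\rho$ is odd. So
$\langle A,G\rangle=\|\A(w)\|_{(2)}^2+O(\sqrt T)$. Consequently
\begin{equation}\label{k2}
 s_z^2:=2\|K_z\|_{(2)}^2
 =1+2\alpha z+O\big(T^{-1/2}\eta^{1/4}+(1+z^2)T^{-1}\big).
\end{equation}
By \eqref{pert} and \eqref{G}, $\|K_z-K_0\|_{(\infty)}\le C|z|/T$ and
$\|K_z-K_*\|_{(4)}\le CT^{-1/2}$. With \eqref{trace} and
$\|K_*\|_{(4)}\le C\eta^{1/4}$, this gives
\begin{equation}\label{k34}
 8\tr K_z^3=\gamma_3+O(|z|/T),\qquad
 48\|K_z\|_{(4)}^4=\gamma_4+O(T^{-1/2}\eta^{3/4}).
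\end{equation}

\smallskip
\textbf{Step 3. An expansion that is uniform in the window.}
By \eqref{event}, $\PP(Z\le z)=\PP(I_2(K_z)/s_z\le x_z)$ with
$x_z=zq/(\mu Ts_z)$. For $|z|\le T^{1/4}$, formula \eqref{k2} gives
$s_z=1+O((1+|z|)T^{-1/2})$. Hence $x_z$ lies between $z/2$ and $2z$, and
\[
 x_z=z-\alpha z^2+O\big((1+|z|^3)\eta^{5/4}\big).
\]
By \eqref{k34}, the third and fourth cumulants of $I_2(K_z)/s_z$ are
$O(T^{-1/2})$ and $O(\eta)$. They differ from $\gamma_3$ and $\gamma_4$ by
$O((1+|z|)\eta^{5/4})$. We apply Lemma~\ref{edge} at $x_z$ and expand around
$z$. The Gaussian factor absorbs all powers of $z$, and we obtain
\begin{equation}\label{exp}
 \PP(Z\le z)=\Phi(z)-\phi(z)\Big[\alpha z^2+\frac{\gamma_3}6(z^2-1)
 +\frac{\gamma_4}{24}(z^3-3z)\Big]+O(\eta^{5/4}).
\end{equation}
Taking $z=\pm T^{1/4}$ shows that both tails beyond these points are
$O(\eta^{5/4})$. So \eqref{exp} holds uniformly in $z\in\R$.

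\smallskip
\textbf{Step 4. Proof of \eqref{BE2}.}
With $b=\sqrt{v_E/v}$ we have $d_v(E)=\sup_z|\PP(Z\le z)-\Phi(bz)|$. The upper
bound follows from \eqref{exp}, \eqref{sizes} and
$\sup_z|\Phi(bz)-\Phi(z)|\le C|b^2-1|$.

Suppose that the lower bound fails for every choice of $c$ and $T_0$. Then
there is a sequence of pairs $(E,v)$ with $T\to\infty$ and
\begin{equation}\label{contra}
 d_v(E)=o\big(\min\{1,\eta+|b^2-1|\}\big).
\end{equation}
In particular $bZ\to N(0,1)$ in law. By Step 1 and Slutsky's lemma, the same
holds for $bI_2(K_0)$. These variables lie in the second chaos, so their
variances tend to $1$ and their fourth cumulants tend to $0$. By \eqref{k2},
\eqref{k34} and \eqref{sizes}, we get $b\to1$ and $\eta\to0$. Now \eqref{exp}
gives
\[
 \Phi(bz)-\PP(Z\le z)=\phi(z)\Pi(z)+O\big(\eta^{5/4}+(b-1)^2\big),
\]
where
\[
 \Pi(z)=(b-1)z+\alpha z^2+\frac{\gamma_3}6(z^2-1)+\frac{\gamma_4}{24}(z^3-3z).
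\]
The polynomials $z$, $z^2$, $z^2-1$ and $z^3-3z$ are linearly independent. By
equivalence of norms in finite dimension and \eqref{sizes},
\[
 \sup_z|\phi\Pi|\ge c\,(|b-1|+\alpha+\gamma_4)\ge c\,(|b-1|+\eta).
\]
This contradicts \eqref{contra}.

\smallskip
\textbf{Step 5. Proof of \eqref{BE1}.}
If $P\le T$, take $v=\sigma_H^2$ in \eqref{BE2}. Theorem~\ref{iso} gives
$v_E/\sigma_H^2-1\asymp P/T$, and $S/T^2\le P^2/T^2\le P/T$. This proves
\eqref{BE1} in that case.

If $P>T$, we must show that $d(E)\ge c$ for large $T$. Otherwise there is a
sequence of such windows with $T\to\infty$ and $d(E)\to0$. As in Step 4, this
forces $2\|A\|_{(2)}^2/T\to\mu^2\sigma_H^2$. But Theorem~\ref{iso} gives
$2\|\A(m)\|_{(2)}^2\ge\mu^2\sigma_H^2T+cP$, and then \eqref{pert} gives
$\|R\|_{(2)}=o(\|\A(m)\|_{(2)})$. So
$\liminf2\|A\|_{(2)}^2/T\ge\mu^2\sigma_H^2+c$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{dil}}]
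Since $D_{T\Omega}(h)=TD_\Omega(h/T)$, we have
\begin{equation}\label{scale}
 P(T\Omega)=T^\beta\int_0^{1/T}D_\Omega(x)x^{\beta-2}\dif x=o(T^\beta),
 \qquad S(T\Omega)=o(T^{2\beta}).
\end{equation}
For large $T$ both parts of Theorem~\ref{BE} therefore apply to $T\Omega$. They
give all of (1) and (2) except the equivalence in (1).

Let $\beta>\frac12$. By \eqref{BE1} and \eqref{scale},
$d(T\Omega)=O(T^{-1/2})$ if and only if
\[
 \int_0^hD_\Omega(x)x^{\beta-2}\dif x=O(h^{\beta-1/2})\qquad(h\downarrow0).
\]
This holds if $D_\Omega(h)=O(\sqrt h)$. The converse follows from \eqref{sub},
which gives $D_\Omega(h)\le2h^{1-\beta}\int_0^hD_\Omega(x)x^{\beta-2}\dif x$.

For (3) we concentrate the perimeter at one point. We may assume that
$\varepsilon$ is nonincreasing and at most $1$ on $[1,\infty)$. For $n\ge1$ put
\begin{gather*}
 u_n=2^{-n\beta}+\varepsilon(2^{n-1})^{1/4}-\varepsilon(2^n)^{1/4},\\
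 N_n=\big\lceil(2^{n\beta}u_n)^{1/(1-\beta)}\big\rceil,\qquad
 \delta_n=2^{-n-2}/N_n .
\end{gather*}
Then $\sum u_n<\infty$ and $N_n\delta_n^\beta\asymp u_n$. Cut the interval
$[\frac34+2^{-n-1},\frac34+2^{-n}]$ into $2N_n$ closed pieces of length
$\delta_n$, and keep the first, the third, and so on. Let $\Omega$ be the union
of $[0,\frac34]$ and all kept pieces. It is compact and has measure $1$. The
functional $P$ is countably subadditive, and an interval of length
$\delta\le1$ has $P\le C\delta^\beta$. So $P(\Omega)\le C(1+\sum u_n)<\infty$.

If $2^n\ge T$, the dilated pieces of generation $n$ lie in
$[\frac34T,\frac34T+1]$. Each kept piece is followed by a gap of the same
length $T\delta_n\le\frac14$. The pairs $(t,t+h)$ with $t$ in the piece and
$t+h$ in that gap contribute at least $2^{\beta-2}(T\delta_n)^\beta$ to the
perimeter. With $k=\lfloor\frac34T\rfloor$ we obtain
\[
 p_k(T\Omega)+p_{k+1}(T\Omega)\ge cT^\beta\sum_{2^n\ge T}u_n
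 \ge cT^\beta\varepsilon(T)^{1/4}.
\]
Theorem~\ref{BE} now gives $d(T\Omega)\ge c\,\varepsilon(T)^{1/4}T^{\beta-1}$
and $d^*(T\Omega)\ge c\,\varepsilon(T)^{1/2}T^{2\beta-2}$. Since
$\varepsilon(T)\to0$, this proves (3).
\end{proof}

\section{Appendix: the kernel \texorpdfstring{$J$}{J} and cumulant estimates}
\label{appendix}

For $t>0$ put
\[
 g(t)=H(1-\beta)t^{\beta-2},\qquad U(t)=\int_0^\infty e^{-x}g(t+x)\dif x .
\]
Note that $0<U<g$.

\begin{lemma}\label{cov}
On $(0,\infty)$ the function $r$ is smooth and satisfies
\begin{equation}\label{ode}
 r+r'=-U,\qquad r''=r+g,\qquad 2J=(r')^2-r^2+gr .
\end{equation}
As $t\downarrow0$, we have $r'\sim-Ht^{\beta-1}$ and $J\sim\mu g/2$. As
$t\to\infty$, we have $r\sim-g$, $r'=o(g)$ and $J\sim-g^2$. Finally, $r>0$ on
$[0,\frac23]$.
\end{lemma}

\begin{proof}
The function $c_H|\xi|^{1-\beta}$ is the Fourier transform of the distribution
$(\frac12|t|^\beta)''$. So $r$ is the convolution of $(\frac12e^{-|t|})'$ with
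$H\sgn(t)|t|^{\beta-1}$. For $t\ge0$ this reads
\begin{align}
 r(t)&=\frac H2\Big[\int_t^\infty e^{t-x}x^{\beta-1}\dif x
 -\int_0^te^{x-t}x^{\beta-1}\dif x+\Gamma(\beta)e^{-t}\Big]\label{r1}\\
 &=H\Big[\cosh t\int_t^\infty e^{-x}x^{\beta-1}\dif x
 -e^{-t}\int_0^t x^{\beta-1}\sinh x\dif x\Big].\label{r2}
\end{align}
Differentiation gives \eqref{ode} and the behaviour at zero. At infinity,
$U\sim g$. The function $y=r-r'$ solves $y'+y=-g$, so $y\sim-g$ by
l'H\^opital's rule. As $r=(y-U)/2$ and $r'=-(y+U)/2$, the behaviour at
infinity follows.

In \eqref{r2} we use $x^{\beta-1}\ge t^\beta/x$ for $x\ge t$, and the reverse
inequality for $x\le t$. Jensen's inequality gives
$\int_t^\infty e^{-x}x^{-1}\dif x\ge e^{-t}/(1+t)$. Since $x^{-1}\sinh x$ is
increasing, $\int_0^tx^{-1}\sinh x\dif x\le\sinh t$. Hence
\[
 r(t)\ge Ht^\beta e^{-t}\cosh t\,\Big(\frac1{1+t}-\tanh t\Big).
\]
For $t\le\frac23$ we have $\tanh t<\tanh(\log2)=\frac35\le\frac1{1+t}$.
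\end{proof}

\begin{lemma}\label{key}
For all $a>0$ we have $M_J(a)\asymp(a\wedge1)^\beta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{cov}, $M_J(a)\sim(2/\beta-1)\,\mu\,a^2g(a)/2$ as $a\downarrow0$,
and this is a positive multiple of $a^\beta$. Also $M_J'(a)=-a^2J'(a)$. It is
therefore enough to prove two facts: $J'$ changes sign at most once, from
negative to positive, and $M_J$ has a positive limit at infinity.

From \eqref{ode} we get
\begin{equation}\label{Jprime}
 2J'=3gr'+g'r=\frac{3g}t\,\Lambda,\qquad \Lambda(t)=tr'(t)-\nu r(t),\qquad
 \nu=\frac{2-\beta}3\in\Big(\frac13,\frac23\Big).
\end{equation}
We have $\Lambda(0+)=-\nu\mu<0$. Suppose that $\Lambda(t)=0$. Then
$r'=\nu r/t$ at this point, and $(1+\nu/t)r=-U<0$. So $r(t)<0$ and $r'(t)<0$.
Lemma~\ref{cov} now gives $t>\frac23>1-\nu$. Using $r''=r+g=g-U-r'$, we find
\[
 \Lambda'(t)=t\,(g-U)+(t-1+\nu)\,|r'|>0 .
\]
Thus $\Lambda$ has a positive derivative at each of its zeros, so it has at
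most one zero. This proves the first fact.

For the second, we integrate \eqref{Jprime} by parts. The boundary term
$t^2gr$ vanishes at $0$ and at $\infty$, and
$3(t^2g)'-t^2g'=2(1+\beta)tg$. Hence
\[
 M_J(\infty)=-\int_0^\infty t^2J'(t)\dif t
 =H(1-\beta^2)\int_0^\infty t^{\beta-1}r(t)\dif t .
\]
Integrate \eqref{r1} against $t^{\beta-1}$ over $[0,a]$. By symmetry, the first
two terms cancel except for
\[
 \int_0^a\!\!\int_a^\infty e^{t-x}(tx)^{\beta-1}\dif x\dif t=O(a^{2\beta-2}).
\]
So $\int_0^\infty t^{\beta-1}r(t)\dif t=\frac H2\Gamma(\beta)^2$, and
$M_J(\infty)=\frac12(1-\beta^2)\mu^2>0$.
\end{proof}

In the next two lemmas $E$ is a window with $P(E)<\infty$, $w=\1_E$ and
$m=w-\frac12w'$.

\begin{lemma}\label{three}
We have $|\tr\A(m)^3|\le C\,(T+P(E))$.
\end{lemma}

\begin{proof}
Take a smooth even Littlewood--Paley partition of unity. Its piece of index $0$
is supported in $|\xi|\le2$, and its piece of index $j\ge1$ in
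$2^{j-1}\le|\xi|\le2^{j+1}$. Write $m=\sum_jm_j$ and $r=\sum_nr_n$
accordingly. Then $m_j\in L^1$ and $\|m_j\|_{L^\infty}\le C2^j$. Moreover
$\|m_j\|_{L^2}=2^{j\tau}a_j$, where
\[
 \sum_ja_j^2\le C\|m\|^2_{W^{-\tau}}\le C(T+P(E)).
\]
We also have
\[
 \|r_n\|_{L^\infty}\le C2^{-n\beta},\qquad \|r_n\|_{L^1}\le C2^{-n(1+\beta)}.
\]
For $n=0$ this holds because $r\in L^1$. For $n\ge1$, the bounds
$|\hat r^{(i)}(\xi)|\le C|\xi|^{-1-\beta-i}$ for $|\xi|\ge1$ and $i\le2$ give
$|r_n(t)|\le C2^{-n\beta}(1+2^n|t|)^{-2}$.

The trace is the sum over $j,k,l$ of
\[
 Q_{jkl}=\int_{\R^3}m_j(t_1)m_k(t_2)m_l(t_3)\,
 r(t_1-t_2)r(t_2-t_3)r(t_3-t_1)\dif t .
\]
This is symmetric in the indices, so let $j\le k\le l$. Replace each factor
$r$ by one of its pieces, and let $n_1\le n_2\le n_3$ be the three indices in
increasing order. By Young's inequality the resulting integral is at most
\[
 \|m_j\|_{L^\infty}\|m_k\|_{L^2}\|m_l\|_{L^2}\,
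 \|r_{n_1}\|_{L^\infty}\|r_{n_2}\|_{L^1}\|r_{n_3}\|_{L^1}
\]
in absolute value. On the Fourier side, the arguments of $\hat m_j$,
$\hat m_k$, $\hat m_l$ are the pairwise differences of the frequencies of the
three pieces of $r$. So the integral vanishes unless $l\le k+3$,
$n_3\ge l-3$ and $n_2\ge j-3$. Summing over the pieces and using
$2\tau=1+\beta$, we get
\[
 |Q_{jkl}|\le C\,2^j\,2^{(k+l)\tau}a_ka_l\,2^{-(j+l)(1+\beta)}\1_{\{l\le k+3\}}
 \le C\,2^{-j\beta}a_ka_l\1_{\{l\le k+3\}} .
\]
The sum over $j\le k\le l$ is at most $C\sum_ka_k^2$.
\end{proof}

\begin{lemma}\label{four}
We have $T+\|\A(m)\|_{(4)}^4\asymp T+S(E)$.
\end{lemma}

\begin{proof}
Fix three real functions:
\begin{itemize}
\item $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and
$\sum_k\chi(\cdot-k)=1$;
\item $\zeta\in C_c^\infty(-2,2)$ with $\zeta=1$ on $[-1,1]$ and $\int\zeta=0$;
\item $\omega\in C_c^\infty(2,3)$ with $\int\omega=1$.
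\end{itemize}
Let $\chi_k,\zeta_k,\omega_k$ be their translates by $k$, and put
$b_k=\|\chi_km\|_{W^{-\tau}}$. We first show that
\begin{equation}\label{BS}
 \|\A(m)\|_{(4)}^4\asymp\sum_kb_k^4 .
\end{equation}

For the upper bound, let $n_k=\chi_km/b_k$, or $n_k=0$ if $b_k=0$. Consider the
map $a\mapsto\sum_ka_k\A(n_k)$ on finitely supported sequences. By \eqref{A}
and (W3), it is bounded from $\ell^2$ to the Hilbert--Schmidt class. By
\eqref{form}, (W2) and (W3),
\[
 \sum_k|\langle\A(n_k)\varphi,\psi\rangle_\Hb|
 \le C\sum_k\|\zeta_ky_\varphi\|_{W^\tau}\|\zeta_ky_\psi\|_{W^\tau}
 \le C\|\varphi\|_\Hb\|\psi\|_\Hb .
\]
So the map is also bounded from $\ell^\infty$ to the bounded operators. By
interpolation of Schatten classes \cite[Chapter 2]{Sim},
$\|\sum a_k\A(n_k)\|_{(4)}\le C\|a\|_{\ell^4}$. Since $\sum b_kn_k$ converges
to $m$ in $W^{-\tau}$, the upper bound follows.

For the lower bound, choose $z_k$ of norm one in $W^\tau$ with
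$\langle\chi_km,z_k\rangle=b_k$, and set
\[
 y_k=\chi_kz_k-\Big(\int\chi_kz_k\Big)\omega_k .
\]
Then $y_k\zeta_k=\chi_kz_k$. The functions $y_k$ and $\zeta_k$ have mean zero,
are supported in $[k-3,k+3]$, and have uniformly bounded $W^\tau$ norms. Their
primitives are supported in the same interval and have uniformly bounded $L^2$
norms. By \eqref{conv} and (W3), $y_k=y_{\varphi_k}$ and $\zeta_k=y_{\psi_k}$,
where the operators
\[
 L_1a=\sum_ka_k\varphi_k,\qquad L_2a=\sum_ka_k\psi_k
\]
from $\ell^2$ to $\Hb$ have norm at most $C$. By \eqref{form}, the diagonal
entries of $L_2^*\A(m)L_1$ are the numbers $b_k$. The $\ell^4$ norm of the
diagonal of an operator is at most its Schatten $4$-norm. This proves
\eqref{BS}.

It remains to compare $b_k$ with $p_k$. Put $t_k=|E\cap[k-2,k+2]|$, so that
$\sum t_k^2\le16T$, and
\[
 q_k=\int_\R\chi_k(t)^2\int_0^1|\Delta_hw(t)|^2h^{\beta-2}\dif h\dif t .
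\]
We have the two identities
\begin{align*}
 \chi_km&=\chi_kw-\tfrac12(\chi_kw)'+\tfrac12\chi_k'w,\\
 \Delta_h(\chi_kw)&=\chi_k\Delta_hw+w(\cdot+h)\Delta_h\chi_k .
\end{align*}
Their last terms have squared $L^2$ norms at most $Ct_k$ and, for $h\le1$, at
most $Ch^2t_k$. With (W1) this gives
\[
 b_k^2+t_k\asymp\|\chi_kw\|^2_{W^{1-\tau}}+t_k\asymp q_k+t_k .
\]
Finally $q_k\le p_{k-1}+p_k$ and $p_k\le2(q_k+q_{k+1})$. Squaring and summing
over $k$ completes the proof.
\end{proof}

\begin{lemma}\label{edge}
Let $Y=I_2(K)$ have variance $1$ and third and fourth cumulants
$\kappa_3,\kappa_4$. Then, with an absolute constant $C$,
\[
 \sup_x\Big|\PP(Y\le x)-\Phi(x)+\phi(x)\Big[\frac{\kappa_3}6(x^2-1)
 +\frac{\kappa_4}{24}(x^3-3x)\Big]\Big|\le C\big(\kappa_3^2+\kappa_4^{5/4}\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $K$, and let $\delta=\|K\|_{(4)}$. Then
$\sum\lambda_j^2=\frac12$, $\max|\lambda_j|\le\delta$ and
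$\kappa_4=48\delta^4$. The left side is bounded by an absolute constant, so we
may assume that $\delta$ is small. We have
\[
 \mathbb Ee^{iuY}=\prod_je^{-iu\lambda_j}(1-2iu\lambda_j)^{-1/2}
 =e^{-u^2/2+\psi(u)},
\]
where, by Taylor's formula,
\[
 \psi(u)=\frac{\kappa_3(iu)^3}6+\frac{\kappa_4u^4}{24}+O(\delta^5|u|^5),
 \qquad |\psi(u)|\le C\delta|u|^3 .
\]
Fix $c_0>0$ such that $|\psi(u)|\le u^2/4$ for $|u|\le c_0/\delta$. Let
\[
 \Xi(u)=\mathbb Ee^{iuY}
 -e^{-u^2/2}\Big(1+\frac{\kappa_3(iu)^3}6+\frac{\kappa_4u^4}{24}\Big).
\]
For $|u|\le c_0/\delta$, the inequality
$|e^\psi-1-\psi|\le|\psi|^2e^{|\psi|}$ gives
\[
 |\Xi(u)|\le C(\kappa_3^2+\delta^5)(|u|^5+u^8)e^{-u^2/4}.
\]
By concavity,
$\log(1+4u^2\lambda_j^2)\ge\lambda_j^2\delta^{-2}\log(1+4u^2\delta^2)$. Hence
\[
 |\mathbb Ee^{iuY}|\le(1+4u^2\delta^2)^{-1/(8\delta^2)},
\]
and so $\int_{|u|>c_0/\delta}|\Xi(u)|\,|u|^{-1}\dif u=O(\delta^5)$. By Fourier
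inversion, the left side of the lemma is at most
$\frac1{2\pi}\int|\Xi(u)|\,|u|^{-1}\dif u\le C(\kappa_3^2+\delta^5)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBE} M. F. Balde, R. Belfadli and K. Es-Sebaiy, Kolmogorov bounds in
the CLT of the LSE for Gaussian Ornstein Uhlenbeck processes,
\emph{Stoch. Dyn.} \textbf{23} (2023).

\bibitem{CG} Y. Chen and X. Gu, An improved Berry--Ess\'een bound of least
squares estimation for fractional Ornstein--Uhlenbeck processes,
arXiv:2210.00420.

\bibitem{CL21} Y. Chen and Y. Li, Berry--Ess\'een bound for the parameter
estimation of fractional Ornstein--Uhlenbeck processes with the Hurst parameter
$H\in(0,\frac12)$, \emph{Comm. Statist. Theory Methods} \textbf{50} (2021).

\bibitem{CL23} Y. Chen and Y. Li, The properties of fractional Gaussian process
and their applications, arXiv:2309.10415.

\bibitem{Dou} S. Douissi, Berry Esseen bounds for fractional Vasicek type
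processes: continuous and high-frequency regimes, arXiv:2611.23985.

\bibitem{EC} K. Es-Sebaiy and Y. Chen, New Berry--Esseen bounds for parameter
estimation of Gaussian processes observed at high frequency, arXiv:2603.05163.

\bibitem{GLL} A. Giuliani, J. L. Lebowitz and E. H. Lieb, Ising models with
long-range antiferromagnetic and short-range ferromagnetic interactions,
\emph{Phys. Rev. B} \textbf{74} (2006), 064420.

\bibitem{GR} M. Goldman and E. Runa, On the optimality of stripes in a
variational model with non-local interactions, arXiv:1611.07228.

\bibitem{HN} Y. Hu and D. Nualart, Parameter estimation for fractional
Ornstein--Uhlenbeck processes, \emph{Statist. Probab. Lett.} \textbf{80}
(2010), 1030--1038.

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, Parameter estimation for
fractional Ornstein--Uhlenbeck processes of general Hurst parameter,
\emph{Stat. Inference Stoch. Process.} \textbf{22} (2019), 111--142.

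\bibitem{KP} Y. T. Kim and H. S. Park, Optimal Berry--Esseen bound for an
estimator of parameter in the Ornstein--Uhlenbeck process,
\emph{J. Korean Statist. Soc.} \textbf{46} (2017), 413--425.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with
Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{NP15} I. Nourdin and G. Peccati, The optimal fourth moment theorem,
\emph{Proc. Amer. Math. Soc.} \textbf{143} (2015), 3123--3133.

\bibitem{PT} V. Pipiras and M. S. Taqqu, Integration questions related to
fractional Brownian motion, \emph{Probab. Theory Related Fields} \textbf{118}
(2000), 251--291.

\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed.,
American Mathematical Society, 2005.

\bibitem{TY} C. A. Tudor and N. Yoshida, Asymptotic expansion of the drift
estimator for the fractional Ornstein--Uhlenbeck process, arXiv:2403.00967.

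\end{thebibliography}

\end{document}
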